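\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Di}{\Diamond}
\newcommand{\lo}[1]{\mathsf{#1}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{Uniform Lyndon Interpolation for Non-normal Modal Logics with Iterative Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logics $\lo{K4}$ and $\lo{S4}$ lack uniform interpolation. We show that their counterparts without the aggregation axiom $(C)$ have even uniform Lyndon interpolation, as do large classes of logics with axioms of arbitrary modal depth. The property holds for every extension of $\lo{E}$ by modal reduction principles. It holds for every extension of the monotone logic $\lo{M}$ by reduction principles with a modality on each side, provided that the logic proves both or neither of $\Box\top$ and $\Di\top$. It also holds for $\lo{M5}$, $\lo{M45}$ and $\lo{MT4}$. Using these results, we settle Craig, Lyndon, uniform and uniform Lyndon interpolation for all logics axiomatized over $\lo{E}$ by a subset of $M,C,N,P,D,T,B,4,5$. Each of these logics that does not prove $(C)$ has all four properties. On the negative side, we give a finitely axiomatized non-normal logic that has uniform interpolation and Lyndon interpolation but not uniform Lyndon interpolation, and another that has uniform Lyndon interpolation but is undecidable.
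\\

\noindent\textbf{keywords.} non-normal modal logics, modal reduction principles, uniform interpolation, uniform Lyndon interpolation, Craig interpolation.
\end{abstract}

\section{Introduction}

A logic has uniform interpolation (UIP) if every formula has a strongest consequence in any chosen set of variables. It has uniform Lyndon interpolation (ULIP) if the polarities of the variables can be chosen too. These properties strengthen Craig interpolation (CIP) and Lyndon interpolation (LIP), respectively. Pitts \cite{Pitts} proved UIP for intuitionistic logic. Kurahashi \cite{Kurahashi} introduced ULIP and proved it for $\lo{K}$, $\lo{KT}$ and several other normal modal logics. Among normal logics, axioms with nested modalities, called \emph{iterative} axioms, easily destroy interpolation. The logics $\lo{S4}$ and $\lo{K4}$ lack UIP \cite{GZ,Bilkova}, and by a result of Marx, $\lo{K}+(\Box\Box p\to\Box p)$ lacks CIP (see \cite[Section 1]{Sato}).

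This paper is about iterative axioms in non-normal logics. The base logic is $\lo{E}$, in which $\Box$ is only required to respect provable equivalence. The logic $\lo{K}$ is recovered from it by adding $\Box\top$ and the axioms of monotonicity and aggregation:
\[
(M)\ \ \Box(p\wedge q)\to\Box p\wedge\Box q
\qquad\qquad
(C)\ \ \Box p\wedge\Box q\to\Box(p\wedge q).
\]
The logic $\lo{E}+(M)$ is called $\lo{M}$. The familiar axioms $(D)$, $(T)$, $(B)$, $(4)$, $(5)$, the Geach axioms and the McKinsey axiom are all \emph{reduction principles}, that is, formulas $up\to vp$ where $u$ and $v$ are strings of boxes and diamonds.

For non-normal logics without iterative axioms, much is known. UIP was proved for $\lo{M}$ in \cite{SV}, and for further logics with axioms of modal depth one in \cite{Pattinson,SSP}. Our starting point is the work of Akbar Tabatabai, Iemhoff and Jalali \cite{AIJ}. They proved ULIP for $\lo{E}$, $\lo{M}$, $\lo{EN}$, $\lo{MN}$, $\lo{MC}$ and related conditional logics, and found that $\lo{EC}$ and $\lo{ECN}$ lack CIP. Their interpolants are defined by recursion along a sequent calculus in which every premise is lighter than its conclusion. This is part of a program that relates interpolation to the existence of well-behaved calculi \cite{Iemhoff}.

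For iterative axioms, the closest results are the following. Lipparini \cite{Lipparini} proved superamalgamation for Boolean algebras with a closure operation, an idempotent operation and the like. Dvorkin \cite{Dvorkin} proved LIP for the extensions of $\lo{M}$ by variable-free axioms and axioms $\alpha(p)\to\Di p$ with $\alpha$ positive, which include $\lo{M4}$ and $\lo{MT4}$. Neither result concerns uniform interpolants. Sato \cite{Sato} proved ULIP for the pure logic of necessitation with an axiom $\Box^np\to\Box^mp$, and suggested that the $K$-axiom is responsible for the failures in normal logics. His base logic, however, does not allow replacement of equivalents. We know of no earlier proof of UIP for $\lo{E4}$, $\lo{E5}$, $\lo{EB}$, $\lo{M4}$, $\lo{M5}$ or $\lo{MT4}$.

We show that replacement, and to a large extent monotonicity, can be kept. Our main results are these.
\begin{enumerate}
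\item Add to $\lo{M}$ any set of reduction principles $up\to vp$ with $u,v$ non-empty, and possibly $\Box\top$ or $\Di\top$. If the resulting logic proves both or neither of $\Box\top$ and $\Di\top$, it has ULIP. For the axioms $(D)$, $(5)$ and $\Box^np\to\Box^mp$ with $n,m\ge1$, this proviso is not needed (Theorem~\ref{thm:M}).
\item The monotone versions $\lo{MT4}$ and $\lo{MNT4}$ of $\lo{S4}$ have ULIP (Theorem~\ref{thm:T4}).
\item Every extension of $\lo{E}$ by reduction principles and variable-free axioms has ULIP. For UIP, a wider class of one-variable axioms is allowed (Theorem~\ref{thm:E}).
\item For each of the $512$ subsets of $\{M,C,N,P,D,T,B,4,5\}$, we determine which of the four interpolation properties hold for the logic it axiomatizes over $\lo{E}$. Every failure occurs in a logic that proves $(C)$ (Theorem~\ref{thm:cube}).
\end{enumerate}
We do not know whether the proviso in the first result can be removed in general. The last result relies on earlier work for the normal logics and for $\lo{MC}$.

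The proofs use no sequent calculi. For the third result a terminating proof search is not available in general, since the result covers a finitely axiomatized undecidable logic (Theorem~\ref{thm:undec}). The same method gives a non-normal logic showing that ULIP is strictly stronger than the conjunction of UIP and LIP (Theorem~\ref{thm:sep}).

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:M} treats monotone logics and Section~\ref{sec:E} the extensions of $\lo{E}$. Section~\ref{sec:neg} contains the negative results and Section~\ref{sec:cube} the classification.

\section{Preliminaries}\label{sec:prelim}

Formulas are in negation normal form. They are built from $\top$, $\bot$ and the \emph{literals} $p,\neg p$ by $\wedge,\vee,\Box,\Di$, and literals have no proper subformulas. Negation is extended to all formulas by the De Morgan laws together with $\neg\Box\phi=\Di\neg\phi$ and $\neg\Di\phi=\Box\neg\phi$, so that $\neg\neg\phi=\phi$. We write $\phi\to\psi$ for $\neg\phi\vee\psi$. The modal depth of $\phi$ is $\md(\phi)$, and $\Lit(\phi)$ is the set of literals that are subformulas of $\phi$. Thus $\Lit(\phi)$ records the variables of $\phi$ with their polarities. For a set $\Lambda$ of literals, $\phi$ is a \emph{$\Lambda$-formula} if $\Lit(\phi)\subseteq\Lambda$. The set $\Lambda$ is \emph{symmetric} if it is closed under negation.

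\begin{definition}
A \emph{logic} is a set of formulas that contains the classical tautologies and is closed under substitution, modus ponens and the rule $(E)$: from $\phi\leftrightarrow\psi$ infer $\Box\phi\leftrightarrow\Box\psi$. The smallest logic is $\lo{E}$, and $L+\Gamma$ is the smallest logic containing $L\cup\Gamma$.
\end{definition}

When $L$ is fixed, $\phi\le\psi$ means $L\vdash\phi\to\psi$, and $\phi\equiv\psi$ means $L\vdash\phi\leftrightarrow\psi$. A formula $\phi$ is \emph{inconsistent} if $\phi\equiv\bot$, and a finite set is inconsistent if its conjunction is.

\begin{definition}
A logic has \emph{LIP} if whenever $\phi\le\psi$, there is a $\theta$ with $\phi\le\theta\le\psi$ and $\Lit(\theta)\subseteq\Lit(\phi)\cap\Lit(\psi)$. A \emph{strongest $\Lambda$-consequence} of $\phi$ is a $\Lambda$-formula $\theta$ such that $\phi\le\theta$, and $\theta\le\psi$ for every $\Lambda$-formula $\psi$ with $\phi\le\psi$. A logic has \emph{ULIP} if for all $\phi$ and $\Lambda$, there is a strongest $\Lambda$-consequence $\theta$ of $\phi$ with $\Lit(\theta)\subseteq\Lit(\phi)$. The properties \emph{CIP} and \emph{UIP} are defined in the same way, with sets of variables in place of $\Lit$ in the inclusions and with $\Lambda$ symmetric.
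\end{definition}

These definitions are equivalent to those in \cite{Kurahashi,AIJ}. Literals can be eliminated one at a time, and the universal interpolants are obtained by negation. ULIP implies UIP and LIP, and each of these implies CIP.

\begin{remark}\label{rem:split}
If a logic has LIP and all strongest consequences exist, then it has ULIP: take a Lyndon interpolant between $\phi$ and its strongest $\Lambda$-consequence. Likewise, CIP and the existence of strongest $\Lambda$-consequences for symmetric $\Lambda$ give UIP.
\end{remark}

\subsection{The logics}

Besides $(M)$ and $(C)$, we use the following axioms:
\[
\begin{array}{llll}
(N)\ \Box\top\quad & (P)\ \Di\top\quad & (D)\ \Box p\to\Di p\quad & (T)\ \Box p\to p\\[1ex]
(B)\ p\to\Box\Di p\quad & (4)\ \Box p\to\Box\Box p\quad & (5)\ \Di p\to\Box\Di p. &
\end{array}
\]
Logics are named by their axioms, so that $\lo{E4}=\lo{E}+(4)$ and $\lo{MT4}=\lo{M}+\{(T),(4)\}$. A logic contains $(M)$ iff it is closed under the \emph{monotonicity rule}: from $\phi\to\psi$ infer $\Box\phi\to\Box\psi$. It is \emph{normal} iff it contains $(M)$, $(C)$ and $(N)$. See \cite{Chellas} for these facts.

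Let $G$ be the set of words over $\{\Box,\Di\}$, with empty word $\lambda$. The word $u^*$ is obtained from $u$ by exchanging $\Box$ and $\Di$, so that $\neg u\phi=u^*\neg\phi$.

\begin{definition}
A \emph{reduction principle} is a formula $up\to vp$ with $u,v\in G$. Its \emph{dual} is $v^*p\to u^*p$. It is \emph{proper} if $u,v\neq\lambda$, and \emph{homogeneous} if each of $u$ and $v$ is a power of $\Box$ or a power of $\Di$.
\end{definition}

A logic that contains a reduction principle also contains its dual.

\subsection{Valuations and translations}

A \emph{prime} is a literal or a formula beginning with $\Box$ or $\Di$. A \emph{valuation} is a set $t$ of primes that contains exactly one of $\ell,\neg\ell$ for each prime $\ell$. Reading the members of $t$ as true determines the relation $t\models\phi$ for all $\phi$. An \emph{$L$-valuation} is a valuation satisfying all of $L$. By Lindenbaum's lemma, $\phi\le\psi$ iff every $L$-valuation satisfies $\phi\to\psi$. For a set $\cV$ of valuations, $\Th(\cV)$ is the set of formulas true in all its members.

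\begin{lemma}\label{lem:val}
If $\Th(\cV)$ contains all substitution instances of the formulas in $\Gamma$ and is closed under the monotonicity rule, then $\lo{M}+\Gamma\subseteq\Th(\cV)$.
\end{lemma}
\begin{proof}
The logic $\lo{M}+\Gamma$ is the closure of the substitution instances of tautologies and of $\Gamma$ under modus ponens and the monotonicity rule.
\end{proof}

The next lemma is a variant of \cite[Proposition 2.10]{Kurahashi}. For a formula $\delta(p)$, let $\tau_\delta$ be the translation that fixes literals and constants, commutes with $\wedge,\vee,\neg$, and satisfies $\tau_\delta(\Box\phi)=\delta(\tau_\delta\phi)$.

\begin{lemma}\label{lem:transfer}
Let $L_0\subseteq L_1$ be logics, $\delta$ a $\{p\}$-formula and $\kappa$ a variable-free formula. Suppose that $L_1$ proves $\kappa$ and $\Box p\leftrightarrow\delta$, and that $L_1\vdash\phi$ implies $L_0\vdash\kappa\to\tau_\delta\phi$. Then each of LIP, UIP and ULIP passes from $L_0$ to $L_1$.
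\end{lemma}
\begin{proof}
We have $\Lit(\tau_\delta\phi)\subseteq\Lit(\phi)$, and the formulas $\phi$, $\tau_\delta\phi$ and $\kappa\wedge\tau_\delta\phi$ are equivalent in $L_1$. If $L_1\vdash\phi\to\psi$, then $L_0\vdash\kappa\wedge\tau_\delta\phi\to\tau_\delta\psi$. An interpolant for the latter implication is therefore one for the former. For the same reason, a strongest $\Lambda$-consequence of $\kappa\wedge\tau_\delta\phi$ in $L_0$ is one of $\phi$ in $L_1$.
\end{proof}

\section{Uniform Lyndon Interpolation for Monotone Logics}\label{sec:M}

In the logics of this section, conflicts between modal formulas involve at most two of them at a time. This allows us to eliminate the unwanted literals from each prime separately. Throughout, $\Lambda$ is a fixed set of literals. For a literal $\ell$, set $\eps(\ell)=\ell$ if $\ell\in\Lambda$, and $\eps(\ell)=\top$ otherwise.

\subsection{Proper reduction principles}

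\begin{theorem}\label{thm:M}
Let $R$ be a set of proper reduction principles, let $Z\subseteq\{(N),(P)\}$, and let $L=\lo{M}+R+Z$. Suppose that one of the following holds:
\begin{description}
\item[$(a)$] $L$ proves both or neither of $(N)$ and $(P)$;
\item[$(b)$] every member of $R$ is homogeneous or is $(5)$.
\end{description}
Then $L$ has ULIP, and the uniform interpolants of $\phi$ can be chosen of modal depth at most $\md(\phi)$.
\end{theorem}

Fix such an $L$. It is consistent, because erasing all modalities turns its theorems into tautologies. In particular, all literals are consistent. The assumptions $(a)$ and $(b)$ are used only in the following lemma.

\begin{lemma}\label{lem:suffix}
Let $up\to vp$ be a member of $R$ or the dual of one, and let $v=v_1v_2$ with $v_2\ne\lambda$. If $v_2\phi$ is inconsistent, then so is $u\phi$.
\end{lemma}
\begin{proof}
Let $\circ$ be the first letter of $v_2$. By monotonicity $\circ\bot\equiv\bot$, which is $(P)$ if $\circ=\Box$ and $(N)$ if $\circ=\Di$. Under $(a)$, it follows that $\Box\bot\equiv\Di\bot\equiv\bot$. Hence $u\phi\le v\phi\equiv v_1\bot\equiv\bot$. The same computation applies whenever $v$ is a power of $\circ$. Under $(b)$, this covers the homogeneous principles, their duals, and the dual $\Di\Box p\to\Box p$ of $(5)$. For $(5)$ itself, $v_2$ is $u$ or $v$, and the claim is immediate.
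\end{proof}

Let $\tp(\phi)$ be the set of primes that occur in $\phi$ outside the scope of all modalities. A set $S\subseteq\tp(\phi)$ \emph{supports} $\phi$ if $\phi$ is true when the members of $S$ are read as true and the other members of $\tp(\phi)$ as false. Since $\phi$ is built from $\tp(\phi)$ and constants by $\wedge$ and $\vee$, every valuation containing such an $S$ satisfies $\phi$. Conversely, if $t\models\phi$ then $t\cap\tp(\phi)$ supports $\phi$.

\begin{definition}
We simultaneously define formulas $\eps(\ell)$ and $e(\phi)$, and a relation $\sqsubseteq$ on primes.
\begin{itemize}
\item For $\circ\in\{\Box,\Di\}$, set $\eps(\circ\phi)=\bot$ if $\circ\phi$ is inconsistent, and $\eps(\circ\phi)=\circ e(\phi)$ otherwise.
\item Set $\ell\sqsubseteq m$ iff $\ell\le m$, $\eps(\ell)\le\eps(m)$ and $\eps(\neg m)\le\eps(\neg\ell)$. A set of primes is \emph{coherent} if it has no members $\ell,m$, possibly equal, with $\ell\sqsubseteq\neg m$.
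\item Set $e(\phi)=\bigvee_S\bigwedge_{\ell\in S}\eps(\ell)$, where $S$ ranges over the coherent sets that support $\phi$.
\end{itemize}
\end{definition}

This is a recursion on modal depth: $e(\phi)$ depends only on $\eps(\ell)$ and $\eps(\neg\ell)$ for $\ell\in\tp(\phi)$, and these depend only on the values of $e$ at smaller depth. The relation $\sqsubseteq$ is a preorder, and $\ell\sqsubseteq m$ implies $\neg m\sqsubseteq\neg\ell$. It consists of those provable implications between primes that $\eps$ respects. We will show that these implications already generate all of $L$.

\begin{lemma}\label{lem:basic}
For every formula $\phi$ and every prime $\ell$:
\begin{description}
\item[$(i)$] $\Lit(e(\phi))\subseteq\Lambda\cap\Lit(\phi)$ and $\md(e(\phi))\le\md(\phi)$;
\item[$(ii)$] $\ell\le\eps(\ell)$ and $\phi\le e(\phi)$;
\item[$(iii)$] if $\phi$ is a $\Lambda$-formula, then $e(\phi)\le\phi$;
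\item[$(iv)$] $\ell\sqsubseteq\neg\ell$ iff $\ell$ is inconsistent, and $e(\ell)\equiv\eps(\ell)$.
\end{description}
\end{lemma}
\begin{proof}
The first three claims are proved by induction on modal depth, and $(i)$ is immediate.

For $(ii)$, the induction hypothesis and monotonicity give $\ell\le\eps(\ell)$. If an $L$-valuation $w$ satisfies $\phi$, then $w\cap\tp(\phi)$ supports $\phi$. This set is coherent because $\sqsubseteq$ is contained in $\le$. Hence $w\models e(\phi)$.

For $(iii)$, the induction hypothesis gives $\eps(\ell)\le\ell$ for all $\ell\in\tp(\phi)$, and $\bigwedge S\le\phi$ whenever $S$ supports $\phi$.

For $(iv)$, $\ell\sqsubseteq\neg\ell$ implies $\ell\le\neg\ell$, so that $\ell$ is inconsistent. Conversely, an inconsistent prime $\ell$ is not a literal, so $\eps(\ell)=\bot$ and $\ell\sqsubseteq\neg\ell$. Finally, $\{\ell\}$ is the only set supporting $\ell$. If it is coherent then $e(\ell)\equiv\eps(\ell)$, and otherwise both formulas are $\bot$.
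\end{proof}

Let $\cV$ be the set of valuations that are upward closed under $\sqsubseteq$. It contains all $L$-valuations, and its members are coherent.

\begin{lemma}\label{lem:mono}
If $\phi\to\psi\in\Th(\cV)$, then $\phi\le\psi$ and $e(\phi)\le e(\psi)$.
\end{lemma}
\begin{proof}
The first claim holds because $\cV$ contains the $L$-valuations. For the second, let $w$ be an $L$-valuation satisfying $e(\phi)$. Choose a coherent $S$ supporting $\phi$ such that $w\models\eps(\ell)$ for all $\ell\in S$. We extend $S$ by the usual argument for two-literal clauses. Let $U$ be the upward closure of $S$ under $\sqsubseteq$, and set
\[
t=U\cup\{\ell\in w:\neg\ell\notin U\}.
\]
If both $k$ and $\neg k$ were in $U$, there would be $\ell,m\in S$ with $\ell\sqsubseteq k$ and $m\sqsubseteq\neg k$. This gives $\ell\sqsubseteq\neg m$, contrary to coherence. Therefore $t$ is a valuation.

To see that $t$ is upward closed, let $\ell\in w$, $\neg\ell\notin U$ and $\ell\sqsubseteq m$. Then $m\in w$ because $\ell\le m$, and $\neg m\notin U$ because $\neg m\sqsubseteq\neg\ell$. So $m\in t$. As $U$ is upward closed too, $t\in\cV$.

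Since $S\subseteq t$, we have $t\models\phi$ and hence $t\models\psi$. Thus $t\cap\tp(\psi)$ is a coherent set supporting $\psi$. Moreover, $w\models\eps(\ell)$ for every $\ell\in t$. For $\ell\in U$ this follows from the definition of $\sqsubseteq$, and for $\ell\in w$ from Lemma~\ref{lem:basic}$(ii)$. Hence $w\models e(\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
We first prove $L\subseteq\Th(\cV)$, by checking the assumptions of Lemma~\ref{lem:val}.

For the monotonicity rule, let $\phi\to\psi\in\Th(\cV)$. By Lemma~\ref{lem:mono}, $\Box\phi\le\Box\psi$ and $\Box e(\phi)\le\Box e(\psi)$. If $\Box\phi$ is inconsistent then $\eps(\Box\phi)=\bot$, and if it is consistent then so is $\Box\psi$. In both cases $\eps(\Box\phi)\le\eps(\Box\psi)$. The same argument for $\neg\psi\to\neg\phi$ and $\Di$ gives $\eps(\Di\neg\psi)\le\eps(\Di\neg\phi)$. Thus $\Box\phi\sqsubseteq\Box\psi$, and so $\Box\phi\to\Box\psi\in\Th(\cV)$.

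The negation of an axiom in $Z$ is an inconsistent prime. By Lemma~\ref{lem:basic}$(iv)$ it belongs to no member of $\cV$. Hence $Z\subseteq\Th(\cV)$.

Next, let $up\to vp$ be a member of $R$ or the dual of one. We claim that $e(u\phi)\le e(v\phi)$ for every $\phi$. By Lemma~\ref{lem:basic}$(iv)$, we always have $e(\circ\chi)\le\circ e(\chi)$, with equivalence if $\circ\chi$ is consistent. If $u\phi$ is inconsistent, then $e(u\phi)\equiv\bot$. Otherwise, by Lemma~\ref{lem:suffix}, $v_2\phi$ is consistent for every non-empty suffix $v_2$ of $v$. Therefore
\[
e(u\phi)\le u\,e(\phi)\le v\,e(\phi)\equiv e(v\phi),
\]
which proves the claim. Applied to the dual principle and $\neg\phi$, the claim also gives $e(\neg v\phi)\le e(\neg u\phi)$. The formulas $u\phi$ and $v\phi$ are primes, because the principle is proper. So $u\phi\sqsubseteq v\phi$, and hence $u\phi\to v\phi\in\Th(\cV)$.

This shows $L\subseteq\Th(\cV)$. Now if $\phi\le\psi$ and $\psi$ is a $\Lambda$-formula, Lemmas~\ref{lem:mono} and~\ref{lem:basic}$(iii)$ give $e(\phi)\le e(\psi)\le\psi$. By Lemma~\ref{lem:basic}$(i)$ and $(ii)$, $e(\phi)$ is the required interpolant.
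\end{proof}

\subsection{The logics $\lo{MT4}$ and $\lo{MNT4}$}

The axiom $(T)$ is not proper, and the monotone versions of $\lo{S4}$ need a different interpolant.

\begin{theorem}\label{thm:T4}
The logics $\lo{MT4}$ and $\lo{MNT4}$ have ULIP.
\end{theorem}

Let $L$ be one of these logics. By $(T)$, $(4)$ and monotonicity, $\Box\phi\le\chi$ iff $\Box\phi\le\Box\chi$. Equivalently,
\begin{equation}\label{eq:T4}
\Box\phi\wedge\psi\text{ is inconsistent}\quad\text{iff}\quad\Box\phi\wedge\Di\psi\text{ is inconsistent.}
\end{equation}
A \emph{Hintikka set} is a finite set $H$ of formulas such that $\bot\notin H$, both conjuncts of every conjunction in $H$ are in $H$, some disjunct of every disjunction in $H$ is in $H$, and $\Box\phi\in H$ implies $\phi\in H$.

\begin{lemma}\label{lem:hin}
Let $H$ and $K$ be consistent Hintikka sets whose union is inconsistent. Then either one of them contains a literal and the other its negation, or one contains a formula $\Box\phi$ and the other a formula $\Di\psi$ such that $\Box\phi\wedge\psi$ is inconsistent.
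\end{lemma}
\begin{proof}
Suppose not, and let $J=H\cup K$. Then $J$ is a Hintikka set without complementary literals. Every $\Di\psi\in J$ is consistent and, by \eqref{eq:T4} and the consistency of $H$ and $K$, so is $\Box\phi\wedge\Di\psi$ for all $\Box\phi,\Di\psi\in J$.

Call $\Box\chi$ \emph{forced} if $L\vdash\Box\chi$, or $\Box\phi\le\Box\chi$ for some $\Box\phi\in J$. Define a valuation $t$ by recursion on modal depth:
\[
p\in t\ \text{ iff }\ p\in J,\qquad\qquad \Box\chi\in t\ \text{ iff }\ \Box\chi\text{ is forced and }t\models\chi.
\]
Then $t$ satisfies all instances of $(T)$. It satisfies those of $(4)$, because $\Box\Box\chi$ is forced whenever $\Box\chi$ is. It satisfies $(N)$ if $L$ contains it.

Let $\mathcal W$ consist of $t$ and all $L$-valuations. If $\chi\to\chi'\in\Th(\mathcal W)$, then $\Box\chi\le\Box\chi'$ and $t\models\chi\to\chi'$. It follows that $t\models\Box\chi\to\Box\chi'$. So $\Th(\mathcal W)$ is closed under the monotonicity rule, and $t$ is an $L$-valuation by Lemma~\ref{lem:val}.

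Finally, $t$ satisfies every member of $J$, by induction on formulas. Only the modal cases need comment. If $\Box\phi\in J$, then $\Box\phi$ is forced and $\phi\in J$. If $\Di\psi\in J$, then $\Box\neg\psi$ is not forced, by the first paragraph. Hence $J$ is consistent, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T4}]
Let $\cH(\phi)$ be the family of consistent Hintikka sets that contain $\phi$ and consist of subformulas of $\phi$. If an $L$-valuation satisfies $\phi$, then the subformulas of $\phi$ that it satisfies form a member of $\cH(\phi)$. We keep $\eps$ on literals and redefine the rest by recursion on modal depth, with $\ell$ ranging over primes:
\begin{align*}
e(\phi)&=\bigvee_{H\in\cH(\phi)}\ \bigwedge_{\ell\in H}\eps(\ell), & \eps(\Di\phi)&=\Di e(\phi),\\
f(\phi)&=\bigvee_{H\in\cH(\Box\phi)}\ \bigwedge_{\ell\in H,\ \ell\neq\Box\phi}\eps(\ell), & \eps(\Box\phi)&=\Box f(\phi).
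\end{align*}
Both $e(\phi)$ and $f(\phi)$ use $\eps$ only on subformulas of $\phi$, so the recursion is well founded. Clearly $\Lit(e(\phi))\subseteq\Lambda\cap\Lit(\phi)$. By $(T)$, we have $e(\Box\phi)\equiv f(\phi)\wedge\Box f(\phi)\equiv\eps(\Box\phi)$.

We have $\ell\le\eps(\ell)$ and $\phi\le e(\phi)$, by induction on modal depth. Indeed, if $\ell\le\eps(\ell)$ for all prime subformulas of $\phi$, then the remark on $L$-valuations gives $\phi\le e(\phi)$ and $\Box\phi\le f(\phi)$. Hence $\Di\phi\le\Di e(\phi)$ and $\Box\phi\le\Box\Box\phi\le\Box f(\phi)$.

It remains to prove the following: if $\neg\chi$ is a $\Lambda$-formula and $\phi\wedge\chi$ is inconsistent, then $e(\phi)\wedge\chi$ is inconsistent. We use induction on $\md(\phi)+\md(\chi)$.

Suppose that an $L$-valuation $w$ satisfies $e(\phi)\wedge\chi$. Choose $H\in\cH(\phi)$ such that $w\models\eps(\ell)$ for all primes $\ell\in H$. Let $K\in\cH(\chi)$ be the set of subformulas of $\chi$ true in $w$. As $H\cup K$ is inconsistent, Lemma~\ref{lem:hin} leaves three cases.
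\begin{itemize}
\item There is a literal $\ell\in H$ with $\neg\ell\in K$. Then $\ell\in\Lambda$, so $\eps(\ell)=\ell$, and $w$ satisfies both $\ell$ and $\neg\ell$.
\item There are $\Box\alpha\in H$ and $\Di\beta\in K$ with $\Box\alpha\wedge\beta$ inconsistent. By the induction hypothesis, $e(\Box\alpha)\wedge\beta\equiv\Box f(\alpha)\wedge\beta$ is inconsistent. By \eqref{eq:T4}, so is $\Box f(\alpha)\wedge\Di\beta$, which is true in $w$.
\item There are $\Di\alpha\in H$ and $\Box\beta\in K$ with $\alpha\wedge\Box\beta$ inconsistent. By the induction hypothesis, $e(\alpha)\wedge\Box\beta$ is inconsistent. By \eqref{eq:T4}, so is $\Di e(\alpha)\wedge\Box\beta$, which is true in $w$.
\end{itemize}
Each case is impossible, and the proof is complete.
\end{proof}

\begin{remark}
Both constructions in this section are explicit, apart from finitely many tests of provability in $L$. They compute the interpolants whenever $L$ is decidable.
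\end{remark}

\section{Uniform Interpolation without Monotonicity}\label{sec:E}

Over $\lo{E}$, no restriction on the reduction principles is needed. A \emph{chain axiom} is a Boolean combination of formulas $up$, with $u\in G$ and $p$ a fixed variable, that becomes a tautology when all modalities are erased. Every reduction principle is a chain axiom.

\begin{theorem}\label{thm:E}
Let $\Gamma$ be a set of chain axioms and $\Theta$ a set of variable-free formulas. Then $L=\lo{E}+\Gamma+\Theta$ has UIP. If $\Gamma$ consists of reduction principles, then $L$ has ULIP.
\end{theorem}

We derive this from a criterion that will be used again in Section~\ref{sec:neg}. A \emph{profile} is a function $\omega:G\to\{0,1\}$, thought of as assigning truth values to the formulas $up$. Its \emph{root} is $\omega(\lambda)$. Its \emph{shifts} are the profiles $u\mapsto\omega(uv)$ for $v\in G$, and its \emph{dual} is given by $\omega^*(u)=1-\omega(u^*)$. The set of profiles carries the pointwise order and the product topology.

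\begin{definition}
A \emph{profile space} for $\Gamma$ is a topologically closed set $\Omega$ of profiles with the following properties, where $u\sim v$ means that $\omega(u)=\omega(v)$ for all $\omega\in\Omega$.
\begin{description}
\item[$(\Omega1)$] For each $(\lo{E}+\Gamma)$-valuation $t$, the set $\Omega$ contains the profile that maps $u$ to the truth value of $up$ in $t$.
\item[$(\Omega2)$] $\Omega$ is closed under shifts and duals, and its members satisfy $\Gamma$.
\item[$(\Omega3)$] $u\sim v$ implies $\Box u\sim\Box v$.
\end{description}
It is \emph{directed} if any two members with root $0$ have an upper bound in $\Omega$ with root $0$. It is \emph{open} if the upward closure in $\Omega$ of each clopen subset of $\Omega$ is clopen.
\end{definition}

Every $\Gamma$ has a profile space, namely the set of profiles named in $(\Omega1)$. This set is closed by compactness, satisfies $(\Omega2)$ by substitution, and satisfies $(\Omega3)$ by the rule $(E)$. Since erasing modalities turns all theorems of $\lo{E}+\Gamma$ into tautologies, every profile space contains the two constant profiles.

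\begin{theorem}\label{thm:crit}
Let $L$ be as in Theorem~\ref{thm:E} and let $\Omega$ be a profile space for $\Gamma$. Then $L$ has UIP. If $\Omega$ is directed, then $L$ has LIP. If $\Omega$ is directed and open, then $L$ has ULIP.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:E} from Theorem~\ref{thm:crit}]
Only the second claim needs an argument. Let $\Gamma$ consist of reduction principles, and write $u\preceq v$ if $\lo{E}+\Gamma\vdash up\to vp$. Let $\Omega$ be the closed set of all profiles that are monotone with respect to $\preceq$. Then $(\Omega1)$ is clear. Property $(\Omega2)$ holds because $u\preceq v$ implies $uz\preceq vz$ and $v^*\preceq u^*$. Property $(\Omega3)$ holds because $u\sim v$ iff $u\preceq v\preceq u$.

The space is directed, as it is closed under pointwise maximum. Consider a non-empty basic clopen set, given by the value $1$ on a finite set $U$ and the value $0$ on another finite set. Its least element is the characteristic function of the $\preceq$-upward closure of $U$. So its upward closure is the clopen set of all $\omega\in\Omega$ with value $1$ on $U$. Hence $\Omega$ is open.
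\end{proof}

In the rest of this section we prove Theorem~\ref{thm:crit}. We may assume that $L$ is consistent.

\subsection{The Lindenbaum algebra}

We build the Lindenbaum algebra of $L$ in stages. Stepwise constructions of free modal algebras are well known \cite{Ghilardi,CvG}. Here each stage adjoins the elements $ud$ for all words $u$ at once. We identify a Boolean algebra with the algebra of clopen subsets of its Stone space, and write $w(x)\in\{0,1\}$ for the value of an element $x$ at a point $w$.

We define Boolean algebras $B_0\subseteq B_1\subseteq\cdots$ with Stone spaces $W_n$, and subsets $D_n\subseteq B_n$ on which $\Box$ is defined and which are closed under $\neg$ and $\Box$. Let $A$ be the Lindenbaum algebra of the variable-free formulas of $L$. Let $B_0$ be obtained from the Boolean algebra $A$ by freely adjoining the variables. A point of $W_0$ is thus an ultrafilter of $A$ together with a truth assignment to the variables. Set $D_0=A$, with its own operation $\Box$.

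Given $B_n$ and $D_n$, set $R_n=B_n\setminus D_n$ and
\[
W_{n+1}=\bigl\{(w,(\omega_d)_{d\in R_n})\in W_n\times\Omega^{R_n}\ :\ \omega_d(\lambda)=w(d)\text{ and }\omega_{\neg d}=\omega_d^*\text{ for all }d\bigr\}.
\]
This is a closed subset of the product. To specify a point, one chooses $w$ and then, for one $d$ from each pair $\{d,\neg d\}\subseteq R_n$, any $\omega_d\in\Omega$ with root $w(d)$. Let $B_{n+1}$ be the algebra of clopen subsets of $W_{n+1}$. The projection onto $W_n$ embeds $B_n$ in $B_{n+1}$. For $u\in G$ and $d\in R_n$, let $u\cdot d\in B_{n+1}$ be the set of points with $\omega_d(u)=1$. Then $\lambda\cdot d=d$ and $\neg(u\cdot d)=u^*\cdot\neg d$.

Choosing all $\omega_d$ constant gives a continuous section $W_n\to W_{n+1}$ of the projection. Its dual is a Boolean homomorphism
\[
\rho_n:B_{n+1}\to B_n\quad\text{with}\quad\rho_n(x)=x\text{ for }x\in B_n\quad\text{and}\quad\rho_n(u\cdot d)=d.
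\]
Set $D_{n+1}=D_n\cup\{u\cdot d:u\in G,\ d\in R_n\}$ and $\Box(u\cdot d)=(\Box u)\cdot d$.

This is well defined. First, $u\cdot d\notin D_n$, since otherwise $d=\rho_n(u\cdot d)=u\cdot d\in D_n$. Second, let $u\cdot d=v\cdot d'$. Applying $\rho_n$ gives $d=d'$. As $d\ne0,1$, every member of $\Omega$ occurs as $\omega_d$ at some point. Therefore $u\sim v$, and $(\Box u)\cdot d=(\Box v)\cdot d$ by $(\Omega3)$.

Since $B_n\subseteq D_{n+1}$, the union $F=\bigcup_nB_n$ is a Boolean algebra with a total operation $\Box$. With $\Di=\neg\Box\neg$ we get $\Di(u\cdot d)=(\Di u)\cdot d$, so $u\cdot d$ is the result of applying the word $u$ to $d$. Write $[\phi]$ for the value of $\phi$ in $F$, each variable denoting itself.

\begin{lemma}\label{lem:free}
$\phi\le\psi$ iff $[\phi]\le[\psi]$.
\end{lemma}
\begin{proof}
Every element $x$ of $F$ is in $A$ or has the form $v\cdot d$. In the first case, the axioms in $\Gamma$ evaluate to $1$ at $x$, because $A$ validates $L$. In the second case, the values of the elements $ux=(uv)\cdot d$ at any point form a shift of $\omega_d$, and this shift satisfies $\Gamma$ by $(\Omega2)$. The formulas in $\Theta$ are evaluated in $A$. So $F$ validates $L$, which gives one direction.

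For the other, it suffices to find a homomorphism from $F$ to the Lindenbaum algebra $\mathbb L$ of $L$ that maps each variable to its class. We define an increasing sequence of Boolean homomorphisms $h_n:B_n\to\mathbb L$, where $h_n$ commutes with $\Box$ on $D_n$. The map $h_0$ is the evident one. Given $h_n$ and an ultrafilter $t$ of $\mathbb L$, set $w=h_n^{-1}(t)$, and let $\omega_d(u)=1$ iff $u\,h_n(d)\in t$. By $(\Omega1)$ and closure of $L$ under substitution, $\omega_d\in\Omega$. This defines a continuous map from the Stone space of $\mathbb L$ to $W_{n+1}$. Its dual $h_{n+1}$ extends $h_n$ and satisfies $h_{n+1}(u\cdot d)=u\,h_n(d)$, so it commutes with $\Box$ on $D_{n+1}$. The union of the $h_n$ is the required homomorphism.
\end{proof}

\subsection{The interpolants}

For a set $\Lambda$ of literals, let $K_0^\Lambda$ be the sublattice of $B_0$ generated by $A\cup\Lambda$. Let $K_{n+1}^\Lambda$ be the sublattice of $B_{n+1}$ generated by $K_n^\Lambda$ and all $u\cdot d$ with $d\in R_n\cap K_n^\Lambda$. Set $K^\Lambda=\bigcup_nK_n^\Lambda$. If $\Lambda$ is symmetric, these lattices are closed under complement. As $\rho_n$ maps $K_{n+1}^\Lambda$ into $K_n^\Lambda$, we have $K^\Lambda\cap B_n=K_n^\Lambda$.

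\begin{lemma}\label{lem:K}
$K^\Lambda$ is the set of values of the $\Lambda$-formulas.
\end{lemma}
\begin{proof}
By induction on $n$, every element of $K_n^\Lambda$ is such a value. For the converse, we show that $K^\Lambda$ is closed under $\Box$ and $\Di$. This is clear for elements of $A$. Any other $x\in K^\Lambda$ is $u\cdot d$ for some $d\in R_n$. Then $x\in K_{n+1}^\Lambda$, so $d=\rho_n(x)\in K_n^\Lambda$. Hence $\Box x=(\Box u)\cdot d$ and $\Di x=(\Di u)\cdot d$ are in $K_{n+1}^\Lambda$.
\end{proof}

For $w,w'\in W_n$, write $w\le^\Lambda w'$ if every member of $K_n^\Lambda$ that contains $w$ also contains $w'$. For $x\in B_n$, let $\up x$ be its upward closure under $\le^\Lambda$. We use the standard separation property:
\begin{equation}\label{eq:sep}
\text{if }x,y\in B_n\text{ and }\up x\subseteq y,\text{ then }x\le z\le y\text{ for some }z\in K_n^\Lambda.
\end{equation}
Indeed, for $w\in x$ and $w'\notin y$, some member of $K_n^\Lambda$ contains $w$ and omits $w'$. By compactness, a finite intersection of such sets contains $w$ and lies in $y$, and finitely many of these intersections cover $x$.

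For $d\in R_n$, set $I_d^\Lambda=\{d,\neg d\}\cap K_n^\Lambda$. When profiles at the coordinate $d$ are compared and $I\subseteq\{d,\neg d\}$, we write $\omega\le_I\omega'$ if both of the following hold: $d\in I$ implies $\omega\le\omega'$, and $\neg d\in I$ implies $\omega\ge\omega'$. By the choice of the generators of $K_{n+1}^\Lambda$,
\begin{equation}\label{eq:order}
(w,(\omega_d))\le^\Lambda(w',(\omega'_d))\quad\text{iff}\quad w\le^\Lambda w'\text{ and }\omega_d\le_{I_d^\Lambda}\omega'_d\text{ for all }d.
\end{equation}
It is enough to check one $d$ from each complementary pair.

We also need the following \emph{lifting property}. Let $w\le^\Lambda w'$ and $I=I_d^\Lambda$. For every $\omega'\in\Omega$ with root $w'(d)$, there is an $\omega\in\Omega$ with root $w(d)$ and $\omega\le_I\omega'$. Symmetrically, for every $\omega\in\Omega$ with root $w(d)$, there is an $\omega'\in\Omega$ with root $w'(d)$ and $\omega\le_I\omega'$. In both cases, take the given profile if $w(d)=w'(d)$, and the constant profile with the required root otherwise. The latter choice works because $w(d)<w'(d)$ implies $\neg d\notin I$, and $w(d)>w'(d)$ implies $d\notin I$.

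\begin{lemma}\label{lem:int}
Suppose that $\Lambda$ and $\Pi$ are symmetric, or that $\Omega$ is directed. If $x\in K_n^\Lambda$, $y\in K_n^\Pi$ and $x\le y$, then $x\le z\le y$ for some $z\in K_n^{\Lambda\cap\Pi}$.
\end{lemma}
\begin{proof}
We prove the following by induction on $n$:
\begin{quote}
if $w\le^{\Lambda\cap\Pi}w'$ in $W_n$, then $w\le^\Lambda w''\le^\Pi w'$ for some $w''\in W_n$.
\end{quote}
By \eqref{eq:sep}, this implies the lemma at level $n$. Taking $x=y$, it also implies $K_n^\Lambda\cap K_n^\Pi=K_n^{\Lambda\cap\Pi}$.

For $n=0$, the points $w$ and $w'$ agree on $A$. Let $w''$ agree with them on $A$ and on all variables on which they agree. For any other variable, let $\ell$ be the literal on it that is true in $w$ and false in $w'$. Then $\ell\notin\Lambda\cap\Pi$. Make $\ell$ true in $w''$ iff $\ell\in\Lambda$.

For the induction step, let $(w,(\omega_d))\le^{\Lambda\cap\Pi}(w',(\omega'_d))$ and choose $w''$ by the induction hypothesis. Fix a pair $\{d,\neg d\}$, and set $I=I_d^\Lambda$ and $J=I_d^\Pi$. By the induction hypothesis, $I\cap J=I_d^{\Lambda\cap\Pi}$, so $\omega_d\le_{I\cap J}\omega'_d$. By \eqref{eq:order}, we need an $\omega''\in\Omega$ with root $w''(d)$ such that $\omega_d\le_I\omega''\le_J\omega'_d$.
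\begin{itemize}
\item If $I=\{d,\neg d\}$, take $\omega_d$. If $J=\{d,\neg d\}$, take $\omega'_d$.
\item If $I$ or $J$ is empty, use the lifting property for the other one.
\item If $I=J$ is a singleton, then $w''(d)$ lies between $w(d)$ and $w'(d)$, and so equals one of them. Take $\omega_d$ or $\omega'_d$ accordingly.
\item Otherwise, after exchanging $d$ and $\neg d$ if necessary, $I=\{d\}$ and $J=\{\neg d\}$. This does not happen for symmetric sets, so $\Omega$ is directed. We need an upper bound of $\omega_d$ and $\omega'_d$ with root $w''(d)$, and we know that $w''(d)\ge w(d),w'(d)$. If $w''(d)=1$, take the constant profile $1$. If $w''(d)=0$, use directedness.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:least}
Suppose that $\Lambda$ is symmetric, or that $\Omega$ is open. Then for every $x\in F$ there is a least element of $K^\Lambda$ above $x$.
\end{lemma}
\begin{proof}
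We show by induction on $n$ that $\up x$ is clopen for all $x\in B_n$. Note that $\up$ commutes with unions. An element of $B_0$ is a finite union of sets $a\wedge\bigwedge S$, where $a\in A$ and $S$ is a finite set of literals without complementary pairs. The upward closure of such a set is $a\wedge\bigwedge(S\cap\Lambda)$.

An element of $B_{n+1}$ is a finite union of sets of the form
\[
x=\{(w,(\omega_d)):w\in b\text{ and }\omega_{d_i}\in\alpha_i\text{ for }1\le i\le k\},
\]
where $b\in B_n$, the $d_i$ come from different complementary pairs, and the $\alpha_i$ are clopen in $\Omega$. Splitting further, we may assume that for each $i$, the value $w(d_i)$ for $w\in b$ and the roots of the members of $\alpha_i$ are all the same. Let $\alpha'_i$ be the upward closure of $\alpha_i$ in $\Omega$ under $\le_{I_{d_i}^\Lambda}$. We claim that
\begin{equation}\label{eq:up}
\up x=\{(w',(\omega'_d)):w'\in\up b\text{ and }\omega'_{d_i}\in\alpha'_i\text{ for }1\le i\le k\}.
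\end{equation}
The inclusion from left to right follows from \eqref{eq:order}. Given a point on the right, choose $w\in b$ below $w'$, and $\omega_{d_i}\in\alpha_i$ below $\omega'_{d_i}$ in the relevant order. Their roots are correct by our assumption. Choose the profiles for the remaining pairs by the lifting property. The result is a point of $x$ below the given point, which proves \eqref{eq:up}.

Each $\alpha'_i$ is clopen. If $I_{d_i}^\Lambda$ is not a singleton, then $\alpha'_i$ is $\alpha_i$, $\Omega$ or $\varnothing$. If it is a singleton, then $\Lambda$ is not symmetric, so $\Omega$ is open, and $\alpha'_i$ is the pointwise upward or downward closure of $\alpha_i$. Both are clopen, since $\omega\mapsto\omega^*$ is an order-reversing homeomorphism of $\Omega$. This completes the induction.

For $x\in B_n$, we now get $\up x\in K_n^\Lambda$ by applying \eqref{eq:sep} with $\up x$ in both places. By \eqref{eq:up} with $k=0$, the element $\up x$ of $F$ is the same when computed in any $W_m$ with $m\ge n$. So it lies below every member of $K^\Lambda$ above $x$.
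\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
By Lemmas~\ref{lem:free}, \ref{lem:K} and~\ref{lem:int}, $L$ has CIP, and it has LIP if $\Omega$ is directed. By Lemma~\ref{lem:least}, strongest $\Lambda$-consequences exist for symmetric $\Lambda$, and for all $\Lambda$ if $\Omega$ is open. Now apply Remark~\ref{rem:split}.
\end{proof}

\section{Negative Results}\label{sec:neg}

We first show how interpolation fails in the presence of $(C)$. The following theorem extends the result of \cite{AIJ} for $\lo{EC}$ and $\lo{ECN}$ to an interval of logics. As there, the counterexample is an instance of $(C)$ in which the non-shared variables disappear from the conjunction.

\begin{theorem}\label{thm:C}
No logic between $\lo{EC}$ and $\lo{E}+\{C,N,P,D,T,B,4,5\}$ has CIP.
\end{theorem}
\begin{proof}
Set
\[
\phi=\Box(q\vee(s\wedge p)),\qquad\psi=\Box(q\vee(\neg s\wedge r))\to\Box q.
\]
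Since $(q\vee(s\wedge p))\wedge(q\vee(\neg s\wedge r))$ is equivalent to $q$, we have $\lo{EC}\vdash\phi\to\psi$.

Let $W=\{0,1,2,3,4\}$. For a Boolean subalgebra $\mathcal F$ of the power set of $W$, define $\Box x=x$ if $x\in\mathcal F$, and $\Box x=\varnothing$ otherwise. Then $\Di x=x$ if $x\in\mathcal F$, and $\Di x=W$ otherwise. We have $\Box x\subseteq x\subseteq\Di x$, and the sets $\Box x,\Di x,\varnothing,W$ are all in $\mathcal F$. This gives the validity of $(N),(P),(D),(T),(B),(4)$ and $(5)$. The axiom $(C)$ is valid because $\Box x\cap\Box y\neq\varnothing$ implies $x,y\in\mathcal F$.

Interpret $q,s,p,r$ as $\{0\}$, $\{1,2\}$, $\{1\}$, $\{3\}$, respectively. Let $\mathcal F_1$ be generated by the set $\{0,1\}$ and $\mathcal F_2$ by the set $\{0,3\}$. Then $\phi$ is true at $0$ in the model given by $\mathcal F_1$, and $\psi$ is false at $0$ in the model given by $\mathcal F_2$.

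Let $\mathcal S$ be the subalgebra with atoms $\{0\},\{1,2\},\{3,4\}$. It meets each $\mathcal F_i$ only in $\varnothing$ and $W$. So the two boxes agree on $\mathcal S$ and map it into itself. Every formula in the variables $q,s$ therefore has the same value in both models, and cannot be an interpolant for $\phi\to\psi$.
\end{proof}

The next result follows from the failure of UIP for $\lo{S4}$ \cite{GZ}, by an adaptation of B\'ilkov\'a's argument for $\lo{K4}$ \cite{Bilkova}.

\begin{theorem}\label{thm:C4}
No logic between $\lo{MC4}$ and $\lo{S4}$ has UIP.
\end{theorem}
\begin{proof}
Let $\delta=p\wedge\Box p$. Consider the set of all $\phi$ with $\lo{MC4}\vdash\Box\top\to\tau_\delta\phi$. It contains all instances of tautologies, of the $K$-axiom, of $(T)$ and of $(4)$, and it is closed under modus ponens. It is closed under necessitation: from $\Box\top\to\tau_\delta\phi$ we get $\Box\Box\top\to\Box\tau_\delta\phi$, and then $\Box\top\to\Box\tau_\delta\phi$ by $(4)$. So it contains $\lo{S4}$. By Lemma~\ref{lem:transfer} with $\kappa=\Box\top$, UIP for a logic in the interval would give UIP for $\lo{S4}$.
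\end{proof}

We turn to two limitations that do not involve $(C)$. The first shows that the second part of Theorem~\ref{thm:E} does not extend to all chain axioms.

\begin{theorem}\label{thm:sep}
The logic $\lo{E}+(\Box p\wedge\neg\Box^2p\to\Box^3p\wedge\neg\Box^4p)$ has UIP and LIP, but not ULIP.
\end{theorem}
\begin{proof}
The axiom is a chain axiom. Let $\Omega$ be the set of profiles $\omega$ such that all shifts of $\omega$ and of $\omega^*$ satisfy it. This set is closed and satisfies $(\Omega1)$ and $(\Omega2)$.

The non-empty words are partitioned into \emph{rays} $\{\circ^kv:k\ge1\}$, where $\circ\in\{\Box,\Di\}$ and $v$ does not begin with $\circ$. Each condition defining $\Omega$ involves a single ray, and none involves the root. On a $\Box$-ray all non-decreasing sequences of values are allowed, and on a $\Di$-ray all non-increasing ones. So $\sim$ is equality, and $(\Omega3)$ holds. The profile with root $0$ and all other values $1$ is in $\Omega$, so $\Omega$ is directed. By Theorem~\ref{thm:crit}, the logic has UIP and LIP.

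Let $\phi=\Box p\wedge\neg\Box^2p$. Iterating the axiom gives $\phi\le\Box^{2k+1}p$ for all $k$. Suppose that $\phi$ has a strongest $\{p\}$-consequence. Applying the maps $\rho_n$ with $n\ge1$ to its value, we obtain a $z\in K_1^{\{p\}}$ such that $[\phi]\le z\le\Box^{2k+1}\cdot p$ for all $k$.

Fix a point of $W_1$ at which $p$ is true. Vary only its coordinate $\omega_p$, together with $\omega_{\neg p}=\omega_p^*$, over the members of $\Omega$ with root $1$. Let $\alpha$ be the set of values of $\omega_p$ for which the point lies in $z$. Then $\alpha$ is clopen. It is upward closed by \eqref{eq:order}, because $\neg p\notin K_0^{\{p\}}$.

For $m\ge1$, let $\eta_m\in\Omega$ have value $0$ exactly at $\Box^m,\Box^{m+2},\Box^{m+4},\dots$. Since $\eta_2$ satisfies $\phi$, it belongs to $\alpha$, and hence so does the constant profile $1$. The $\eta_m$ converge to that profile. So $\eta_{2k+1}\in\alpha$ for large $k$, contradicting $z\le\Box^{2k+1}\cdot p$.
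\end{proof}

\begin{theorem}\label{thm:undec}
There is a finite set $\Gamma$ of reduction principles such that $\lo{E}+\Gamma$ has ULIP and is undecidable. In particular, it has no calculus with an effective terminating proof search.
\end{theorem}
\begin{proof}
Take a finitely presented semigroup with undecidable word problem \cite{Post}, with generators $a_1,\dots,a_m$ and relations $r_j=s_j$. Code its words by the homomorphism $c$ with $c(a_i)=\Box^3\Di(\Box\Di)^i\Box^2\Di$. Let $\Gamma$ consist of both directions of each $c(r_j)p\leftrightarrow c(s_j)p$. Then $\lo{E}+\Gamma$ has ULIP by Theorem~\ref{thm:E}.

Let $\approx$ be the monoid congruence on $G$ generated by the pairs $(c(r_j),c(s_j))$ and $(c(r_j)^*,c(s_j)^*)$. If $u\approx v$, then $up\leftrightarrow vp$ is provable, by substitution and the rule $(E)$. It follows that the profiles constant on $\approx$-classes form a profile space, whose relation $\sim$ is $\approx$. By Lemma~\ref{lem:free}, $up\leftrightarrow vp$ is provable iff $u\cdot p=v\cdot p$, that is, iff $u\approx v$.

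A coded word $c(x)$ does not contain $\Di^3$, so it contains no $c(r_j)^*$ or $c(s_j)^*$. It contains $\Box^3$ only at the start of a block $c(a_i)$, and no block is a prefix of another. So every occurrence of $c(r_j)$ or $c(s_j)$ in it is aligned with its blocks. Hence $c(x)\approx c(y)$ iff $x=y$ in the semigroup.
\end{proof}

\section{The Classification}\label{sec:cube}

We use three earlier results. The logic $\lo{MC}$ has ULIP \cite{AIJ}. The axioms $(D)$, $(T)$, $(B)$, $(4)$, $(5)$ yield fifteen normal logics, all of which have LIP \cite{Kuznets}. Apart from $\lo{K4}$, $\lo{KD4}$ and $\lo{S4}$, all fifteen have ULIP \cite[Corollary 2.14 and Section 4]{Kurahashi}. A few further logics are handled by translations. Note that $(D)$ and $(P)$ are equivalent over $\lo{MC}$, and that $(T)$ implies both.

\begin{lemma}\label{lem:rest}
The logics $\lo{MT}$, $\lo{MNT}$, $\lo{MCD}$ and $\lo{MCT}$ have ULIP. The logics $\lo{MC4}$, $\lo{MCD4}$ and $\lo{MCT4}$ have LIP.
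\end{lemma}
\begin{proof}
Lemma~\ref{lem:transfer} applies with $\kappa=\top$ and $\delta=p\wedge\Box p$ to the pairs
\[
(\lo{M},\lo{MT}),\qquad(\lo{MN},\lo{MNT}),\qquad(\lo{MC},\lo{MCT}),\qquad(\lo{MC4},\lo{MCT4}).
\]
It applies with $\kappa=\top$ and $\delta=\Box p\wedge\Di\top$ to $(\lo{MC},\lo{MCD})$. In each case, the first logic proves the axioms of the second with $\delta$ in place of $\Box$. Since $\lo{M}$, $\lo{MN}$ and $\lo{MC}$ have ULIP, it remains to prove LIP for $L=\lo{MC4}$ and $L=\lo{MCD4}$.

Let $L\vdash\phi\to\psi$, and let $n$ be a variable occurring in neither formula. Set $\chi=(n\to\Box n)$ in the first case and $\chi=(n\to\Box n\wedge\Di\top)$ in the second, and let $\chi^+=\chi\wedge\Box\chi$. Define translations $\sigma$ and $\pi$ that commute with the Boolean connectives by
\[
\sigma(\Box\alpha)=n\wedge\Box\sigma\alpha,\qquad\pi(\Box\alpha)=\Box\top\to\Box\pi\alpha,\qquad\pi(n)=\Box\top,
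\]
with variables otherwise unchanged.

If $L\vdash\alpha$, then $\lo{K4}\vdash\chi^+\to\sigma\alpha$, by induction on derivations. The translations of $(4)$ and, in the second case, of $(P)$ follow from $\chi$. The monotonicity rule is preserved because $\lo{K4}\vdash\chi^+\to\Box\chi^+$.

In $L$, the operator $\alpha\mapsto(\Box\top\to\Box\alpha)$ satisfies $(M)$, $(C)$, $(N)$ and $(4)$. So $\lo{K4}\vdash\alpha$ implies $L\vdash\pi\alpha$. Moreover, $L\vdash\pi\chi^+$, and $L\vdash\pi\sigma\alpha\leftrightarrow\alpha$ for every $\alpha$ without $n$.

Now let $\theta$ be a Lyndon interpolant for $\chi^+\wedge\sigma\phi\to\sigma\psi$ in $\lo{K4}$. Neither translation adds literals on variables other than $n$, and $\pi$ removes $n$. Hence $\pi\theta$ is a Lyndon interpolant for $\phi\to\psi$ in $L$.
\end{proof}

\begin{theorem}\label{thm:cube}
Let $X\subseteq\{M,C,N,P,D,T,B,4,5\}$ and $L=\lo{E}+X$.
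\begin{description}
\item[$(i)$] If $C\in X$ and $M\notin X$, then $L$ does not have CIP.
\item[$(ii)$] If $L$ is one of $\lo{MC4}$, $\lo{MCD4}$, $\lo{MCT4}$, $\lo{K4}$, $\lo{KD4}$ and $\lo{S4}$, then $L$ has LIP but not UIP.
\item[$(iii)$] In every other case, $L$ has ULIP.
\end{description}
In particular, $L$ has ULIP whenever it does not prove $(C)$.
\end{theorem}
\begin{proof}
Part $(i)$ follows from Theorem~\ref{thm:C}. Part $(ii)$ follows from Theorem~\ref{thm:C4}, Lemma~\ref{lem:rest} and the cited results on LIP.

For $(iii)$, if $M,C\notin X$, then Theorem~\ref{thm:E} applies. So let $M\in X$. If $L$ is normal, it is one of the twelve normal logics with ULIP. Assume that it is not normal. Over $\lo{M}$, the axiom $(B)$ and its dual give $\top\le\Box\Di\top\le\Box\top$ and
\[
\Box p\wedge\Box q\le\Box\Di(\Box p\wedge\Box q)\le\Box(\Di\Box p\wedge\Di\Box q)\le\Box(p\wedge q).
\]
Hence $L$ does not prove $(B)$. As $(T)$ and $(5)$ together imply $(B)$, they are not both in $X$. Three cases remain.

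If $C\notin X$ and $T\notin X$, then Theorem~\ref{thm:M}$(b)$ applies, since $(D)$ and $(4)$ are proper and homogeneous.

If $C\notin X$ and $T\in X$, then $L$ is $\lo{MT}$, $\lo{MNT}$, $\lo{MT4}$ or $\lo{MNT4}$. These have ULIP by Lemma~\ref{lem:rest} and Theorem~\ref{thm:T4}.

If $C\in X$, then $L$ does not prove $(N)$. So $5\notin X$, since $(5)$ would give $\neg\Box\top=\Di\bot\le\Box\Di\bot\le\Box\top$ and hence $(N)$. As $L$ is not listed in $(ii)$, it is $\lo{MC}$, $\lo{MCD}$ or $\lo{MCT}$. These have ULIP by \cite{AIJ} and Lemma~\ref{lem:rest}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIJ} A.~Akbar Tabatabai, R.~Iemhoff and R.~Jalali. Uniform Lyndon interpolation for basic non-normal modal and conditional logics. arXiv:2208.05202, 2022.

\bibitem{Bilkova} M.~B\'ilkov\'a. Uniform interpolation and propositional quantifiers in modal logics. \emph{Studia Logica}, 85:1--31, 2007.

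\bibitem{Chellas} B.~F. Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.

\bibitem{CvG} D.~Coumans and S.~van Gool. On generalizing free algebras for a functor. \emph{Journal of Logic and Computation}, 23:645--672, 2013.

\bibitem{Dvorkin} L.~Dvorkin. Monotonicity versus positivity in modal logics. arXiv:2602.02837, 2026.

\bibitem{Ghilardi} S.~Ghilardi. An algebraic theory of normal forms. \emph{Annals of Pure and Applied Logic}, 71:189--245, 1995.

\bibitem{GZ} S.~Ghilardi and M.~Zawadowski. Undefinability of propositional quantifiers in the modal system S4. \emph{Studia Logica}, 55:259--271, 1995.

\bibitem{Iemhoff} R.~Iemhoff. Uniform interpolation and sequent calculi in modal logic. \emph{Archive for Mathematical Logic}, 58:155--181, 2019.

\bibitem{Kurahashi} T.~Kurahashi. Uniform Lyndon interpolation property in propositional modal logics. \emph{Archive for Mathematical Logic}, 59:659--678, 2020. Numbering as in arXiv:1809.00943.

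\bibitem{Kuznets} R.~Kuznets. Proving Craig and Lyndon interpolation using labelled sequent calculi. In \emph{Logics in Artificial Intelligence (JELIA 2016)}. Springer, 2016.

\bibitem{Lipparini} P.~Lipparini. Preservation of superamalgamation by expansions. arXiv:2203.10570, 2022.

\bibitem{Pattinson} D.~Pattinson. The logic of exact covers: completeness and uniform interpolation. In \emph{Logic in Computer Science (LICS 2013)}. IEEE, 2013.

\bibitem{Pitts} A.~M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{Journal of Symbolic Logic}, 57:33--52, 1992.

\bibitem{Post} E.~L. Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12:1--11, 1947.

\bibitem{SV} L.~Santocanale and Y.~Venema. Uniform interpolation for monotone modal logic. In \emph{Advances in Modal Logic}, volume 8. College Publications, 2010.

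\bibitem{Sato} Y.~Sato. Uniform Lyndon interpolation for the pure logic of necessitation with a modal reduction principle. arXiv:2503.10176, 2025.

\bibitem{SSP} F.~Seifan, L.~Schr\"oder and D.~Pattinson. Uniform interpolation in coalgebraic modal logic. In \emph{Algebra and Coalgebra in Computer Science (CALCO 2017)}, 2017.

\end{thebibliography}

\end{document}
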